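# Sub-Sampled Newton Acceleration with Corrupted Hessian Samples: $\widetilde\Theta(\epsilon^{-1/3})$ Exact Gradients for Convex Sums of Nonconvex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex finite sum with Lipschitz Hessian, whose components have bounded Hessians but may be nonconvex. Gradients are exact. Hessians are sampled, and each sample is replaced by an adversarial matrix independently with probability $\eta$. The samples then fail to determine the Hessian, and the theory of inexact Newton methods yields only the first-order complexity $O(\epsilon^{-1/2})$. We prove that for every fixed $\eta\in(0,1)$, $\widetilde O(\epsilon^{-1/3})$ gradients and $\widetilde O(\epsilon^{-2/3})$ samples suffice with high probability, with the dimension entering only through logarithms. Conversely, in dimension of order $\epsilon^{-1/3}$, every randomized algorithm needs $\Omega(\epsilon^{-1/3})$ gradients, however many samples it draws. If all components are convex, $\widetilde O(\epsilon^{-2/7})$ gradients suffice, as with exact Hessians. The main tool is a procedure that reweights indefinite matrices using gradient differences. Our algorithms know the problem constants and solve semidefinite programs; only oracle calls are counted.

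## 1 Introduction

We are interested in the finite-sum problem
$$
f^*:=\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\sum_{j=1}^n p_jf_j(x),\tag{1}
$$
where $p$ is a probability vector, $f$ is convex with $\rho$-Lipschitz Hessian, and the possibly nonconvex components satisfy $\|\nabla^2f_j\|\le L$. A minimizer lies within distance $R$ of the starting point. Sub-sampled Newton methods evaluate $\nabla f$ exactly and estimate $\nabla^2f$ from randomly drawn components.

Chen, Jiang, Lin and Zhang (2018) proved two guarantees for an accelerated method of this type. When sampling works as intended, it takes $O(\epsilon^{-1/3})$ iterations. When the sampling error is uncontrolled and the components are convex, it takes $O(\epsilon^{-5/6}\log\epsilon^{-1})$ iterations. Both extremes are now understood. With reliable samples the optimal order is $\epsilon^{-2/7}$, and with useless samples it is the first-order $\epsilon^{-1/2}$.

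Between them lies the case in which only some samples are reliable. Suppose each sample is corrupted with probability $\eta$, and the algorithm is not told which ones are. Hessians at distance $\eta L$ can then produce identically distributed samples, so no estimator based on the samples has vanishing error. Feeding such an estimate to the optimal inexact Newton method of Chen et al. (2026) gives a bound of order $(\eta LR^2/\epsilon)^{1/2}$. We therefore ask:

> *Does second-order acceleration survive when a constant fraction of the sampled Hessians is arbitrary, and at what rate?*

We determine the exponent for every corruption rate $0<\eta<1$.

1. **Upper bound** (Theorem 4.5). With high probability, an $\epsilon$-optimal point is found with
$$\widetilde O\Big(1+\Big(\frac{\eta LR^2+\rho R^3}{\epsilon}\Big)^{1/3}\Big)$$
gradients. This count depends only logarithmically on $d$ and $1/(1-\eta)$. The adversary may thus control 99% of the samples.
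2. **Lower bound** (Theorem 5.3). Every randomized algorithm needs $\Omega((\eta LR^2/\epsilon)^{1/3})$ gradients on some convex quadratic whose dimension is of that order, even with unlimited samples. Thus any fixed corruption rate rules out $\epsilon^{-2/7}$. When $\rho R\le\eta L$, the two bounds agree in all parameters up to logarithms.
3. **Convex components** (Theorem 6.2). If every $f_j$ is convex, $\widetilde O(1+(\rho R^3/\epsilon)^{2/7})$ gradients suffice.

The table shows the resulting exponents of $1/\epsilon$ in the number of gradients. The middle column is the contribution of this paper.

| | $\eta=0$ | $0<\eta<1$ | $\eta=1$ |
|---|---|---|---|
| Convex components | $2/7$ | $\mathbf{2/7}$ | $1/2$ |
| Possibly nonconvex components | $2/7$ | $\mathbf{1/3}$ | $1/2$ |

The upper bound starts from the fact that the true Hessian stays close to the convex hull of the samples, whatever the adversary does. We show that $\widetilde O(m)$ gradient differences locate it in this hull up to spectral error $O(L/m)$ plus the sampling error (Theorem 4.3). A plain random sketch in our procedure would give $L/\sqrt m$; the gain comes from deflation. With $m$ comparable to the gradient budget $T$, the term $LR^2/T^2$ of accelerated gradient descent becomes $LR^2/T^3$.

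### 1.1 Examples

*Biased sampling.* Suppose a sampler draws component $j$ with an unknown probability $\hat p_j\ge(1-\eta)p_j$. Then $\hat p=(1-\eta)p+\eta p'$ for a probability vector $p'$, so our model applies. This covers curvature computed on proxy data, provided the density of the target distribution with respect to the proxy is bounded. Our lower bound already holds for this non-malicious kind of corruption.

*Untrusted workers.* A server may compute gradients itself and delegate Hessian evaluations to randomly chosen workers, a fraction $\eta$ of which are faulty or collude.

### 1.2 Related Works

Nesterov (2008) obtained the rate $\epsilon^{-1/3}$ with exact Hessians. The rate $\epsilon^{-2/7}$ is due to Monteiro and Svaiter (2013), with a logarithm removed by Carmon et al. (2022) and Kovalev and Gasnikov (2022). It is optimal for deterministic methods (Arjevani et al., 2019) and, up to logarithms, for randomized ones (Garg et al., 2021).

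For Hessians with error $\delta$, Agafonov et al. (2024) and Chen et al. (2026) show that a term $(\delta R^2/\epsilon)^{1/2}$ is necessary and sufficient. We do better because a batch carries more information than one estimate computed from it. Probabilistic-model analyses (Cartis and Scheinberg, 2018) require the model to be accurate with some probability. Here a single clean sample is inaccurate, and a large batch is almost never clean. Quasi-Newton methods also improve on $\epsilon^{-1/2}$, but with polynomial dependence on $d$ (Jiang and Mokhtari, 2023; Mokhtari and Patitucci, 2026).

Our contamination model is that of Huber (1964). Using a little trusted information to exploit mostly untrusted data is the idea behind semi-verified learning (Charikar et al., 2017).

Two works are closest to our reweighting theorem. Jambulapati et al. (2023) recover preconditioners from dictionaries of *positive semidefinite* matrices. Lemma 6.1 is a variant of their result and follows their homotopy idea. Amsel et al. (2025) learn from a finite family $\mathcal F$ in *Frobenius* norm with $\widetilde O(\sqrt{\log|\mathcal F|})$ matrix-vector products. We need indefinite matrices and the spectral norm. For this we combine the Hutch++ estimator (Meyer et al., 2021), the range finder of Halko et al. (2011), and conditional gradient steps in shrinking neighborhoods, as in Garber and Hazan (2016).

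Reweighting is expensive, so it can be done at only a few points. Zhang et al. (2026) showed how one exact Hessian can serve for many steps, by means of an extrapolated objective. Lemma 4.4 adapts their construction and their two curvature estimates to an inexact Hessian. The lower bound uses the Wishart conditioning argument of Braverman et al. (2020).

### 1.3 Notations and Organization

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_q$ for the Schatten $q$-norm, and $\|x\|_B^2=x^\top Bx$. For matrices $M_1,\dots,M_N$, let $M(w)=\sum_jw_jM_j$. The notation $\widetilde O$ hides polylogarithmic factors in $d$, $LR^2/\epsilon$, $\rho R^3/\epsilon$, $1/(1-\eta)$ and $1/\beta$, where $\beta\in(0,1)$ is the failure probability.

Section 2 specifies the model and Section 3 the algorithm. Sections 4 and 5 give the upper and lower bounds, and Section 6 treats convex components. The lemmas of Sections 4–6 are proved in the appendix.

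## 2 Preliminaries

### 2.1 Assumptions

A point $x$ is *$\epsilon$-optimal* if $f(x)-f^*\le\epsilon$. The following assumption is in force throughout.

**Assumption 2.1.** Each $f_j$ is twice differentiable with $\|\nabla^2f_j(x)\|\le L$ for all $x$. The function $f$ is convex, $\|\nabla^2f(x)-\nabla^2f(y)\|\le\rho\|x-y\|$ for all $x,y$, and $f$ has a minimizer $x^*$ in $X=\{x:\|x-x_0\|\le R\}$.

**Definition 2.2 (Oracles).** A *gradient call* at $x$ returns $f(x)$ and $\nabla f(x)$. A *batch of $N$ samples* at $x$ is a list of $N$ symmetric matrices. Independently of each other and of the past, each is *clean* with probability $1-\eta$, in which case it equals $\nabla^2f_j(x)$ for a fresh index $j\sim p$. An adversary chooses the remaining matrices, knowing the instance, the past and the clean samples, but not the algorithm's future random bits. The algorithm is given $L,\rho,R,\eta$, but neither $p$ nor the positions of the clean samples.

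Gradients provide approximate products with $H=\nabla^2f(x)$. For $v\ne0$ and $t>0$,
$$
\Big\|\frac{\|v\|}{t}\Big(\nabla f\big(x+t\tfrac{v}{\|v\|}\big)-\nabla f(x)\Big)-Hv\Big\|\le\frac{\rho t}{2}\|v\|.\tag{2}
$$
A *product of precision $\zeta$* is a vector within $\zeta\|v\|$ of $Hv$. Once $\nabla f(x)$ is known, such a product costs one gradient call for any $\zeta>0$. We work in exact arithmetic.

### 2.2 Random Sampling

The samples alone confine the Hessian to a neighborhood of a known polytope of diameter about $\eta L$.

**Lemma 2.3.** Let $0<\delta\le L$ and $N\ge C(L/\delta)^2\log(2d/\beta)/(1-\eta)$, where $C$ is a large absolute constant. Draw a batch $H_1,\dots,H_N$ at $x$, replace every matrix of norm above $L$ by zero, and let $\bar H$ be the resulting mean. With $\bar\eta=\eta+\delta/L$, set
$$
M_j=H_j\ \text{ if }\bar\eta>\tfrac12,\qquad M_j=\bar H+2\bar\eta(\bar H-H_j)\ \text{ otherwise}.
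$$
Then $\|M_i-M_j\|\le4(\eta L+\delta)$ for all $i,j$. With probability at least $1-\beta$, some convex combination of the $M_j$ is within $\delta$ of $\nabla^2f(x)$.

*Proof.* The first claim follows from $\|H_i-H_j\|\le2L$. Let $\eta'$ be the realized corrupted fraction and $G$ the mean of the clean samples. The Chernoff, Hoeffding and matrix Hoeffding inequalities (Tropp, 2012) show, respectively, that
$$1-\eta'\ge(1-\eta)/2,\qquad\eta'\le\bar\eta,\qquad\|G-\nabla^2f(x)\|\le\delta$$
hold together with probability at least $1-\beta$.

It remains to place $G$ in the convex hull. This is clear if $\bar\eta>1/2$ or $\eta'=0$. Otherwise let $G'$ be the mean of the corrupted samples. Then $G=\bar H+\frac{\eta'}{1-\eta'}(\bar H-G')$ and $\frac{\eta'}{1-\eta'}\le2\bar\eta$. So $G$ lies on the segment joining the mean of all $M_j$ to the mean of the $M_j$ with corrupted indices. ∎

## 3 Accelerated Newton's Method with Reweighted Samples

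### 3.1 The Algorithm

The method runs in stages. Each stage draws one batch, reweights it, and uses the result to shrink a bound on the optimality gap by the factor $3/4$. Put
$$
\Theta=\eta L+\rho R,\qquad\lambda(E)=\frac E{R^2}+\Theta^{2/3}\Big(\frac E{R^2}\Big)^{1/3}.\tag{3}
$$

**Algorithm 1 (Main method).** Set $E_0=LR^2/2$. For $i=0,1,\dots$, return $x_i$ if $E_i\le\epsilon$. Otherwise:

1. Set $\delta=\min\{\lambda(E_i)/16,L\}$ and $\Gamma=4(\eta L+\delta)$. Form $M_1,\dots,M_N$ at $x_i$ as in Lemma 2.3.
2. Obtain $w$ from Algorithm 2 with target $\nabla^2f(x_i)$, $\mathcal W$ the probability simplex, $w_0$ uniform, $\Delta_0=2\Gamma+2\delta$ and $\omega=2\delta$.
3. Obtain $x_{i+1}$ from Algorithm 3 with input $(x_i,M(w),\lambda(E_i),E_i)$. Set $E_{i+1}=3E_i/4$.

**Reweighting the samples.** Fix the even integer $q=2\lceil\log d\rceil+2$. Then $d^{1/q}\le2$, and so $\|A\|\le\|A\|_q\le2\|A\|$. Let $H$ be the unknown symmetric target and $\mathcal W$ a compact convex subset of the simplex. We decrease $\|M(w)-H\|_q$ over $\mathcal W$ using estimates of its gradient direction. With $D=M(w)-H$, call $c\in\mathbb R^N$ an *$\omega$-probe at $w$* if
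$$
\big|c^\top(w'-w'')-\operatorname{tr}\big(D^{q-1}M(w'-w'')\big)\big|\le\omega\|D\|_q^{q-1}\quad\text{for all }w',w''\in\mathcal W.\tag{4}
$$

**Algorithm 2 (Reweighting).** The input is $(M_j),\mathcal W,w_0,\Delta_0,\omega$. Set $\tau=1/(128q)$. For $t=0,1,\dots$, return $w_t$ if $\Delta_t\le8\omega$. Otherwise:

1. Compute a candidate probe $c_t$ at $w_t$.
2. Let $w_t'$ minimize $c_t^\top w$ subject to $w\in\mathcal W$ and $\|M(w-w_t)\|\le2\Delta_t$.
3. Set $w_{t+1}=w_t+\tau(w_t'-w_t)$ and $\Delta_{t+1}=(1-\tau/16)\Delta_t$.

For the sets $\mathcal W$ that we use, Step 2 is a semidefinite program with known data. It needs no oracle calls.

**Constructing the probe.** Suppose $\|M_i-M_j\|\le\Gamma$ for all $i,j$, with $\Gamma>0$. Set $m=\lceil80\Gamma/\omega\rceil$, $C_j=M_j-M_1$ and $Y=D^{q-1}$. A product with $Y$ is computed from $q-1$ products with $H$.

Draw a standard Gaussian matrix $\Omega\in\mathbb R^{d\times(2m+1)}$. Let $P$ be the orthogonal projector onto the range of the computed $Y\Omega$; if $m\ge d$, take $P=I$ instead. Let $(b_l)$ be an orthonormal basis of the range of $P$. Draw independent uniform sign vectors $g_1,\dots,g_m$, put $u_i=(I-P)g_i$, and evaluate
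$$
\sum_lb_l^\top C_jYb_l+\frac1m\sum_{i=1}^mu_i^\top C_jYu_i,\qquad j=1,\dots,N.\tag{5}
$$
The $j$th entry of the probe is the median of (5) over $O(\log(2N/\beta))$ independent repetitions. The same products serve all $N$ entries.

**Reducing the gap.** Given $x$ and $\lambda>0$, let $J=1+\lceil\log_8(1+L/\lambda)\rceil$ and define
$$
\pi_i=\frac{7\cdot8^{-i}}{1-8^{-J}},\qquad y_i(z)=2^{-i}x+(1-2^{-i})z,\qquad\Phi(z)=\sum_{i=1}^J\pi_if(y_i(z))-f^*.
$$
The $\pi_i$ sum to one, so $\Phi$ is convex and nonnegative. Its gradient costs $J$ calls and does not involve $f^*$.

**Algorithm 3 (Gap reduction).** The input is $(x,\hat H,\lambda,E)$. Set
$$
B=6\hat H+216\lambda I,\quad Q=24E+960\lambda R^2,\quad K=\big\lceil5\sqrt{Q/E}\big\rceil,\quad a=\frac Q{EK}.
$$
If $B$ is not positive definite, return $x$. Otherwise set $u_0=z_0=x$. For $k=0,\dots,3K-1$, let $\tau_k=1/(K+k+1)$ and
$$
\begin{aligned}
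v_k&=(1-\tau_k)u_k+\tau_kz_k,\\
z_{k+1}&=\arg\min_{z\in X}\ a\nabla\Phi(v_k)^\top z+\tfrac12\|z-z_k\|_B^2,\\
u_{k+1}&=(1-\tau_k)u_k+\tau_kz_{k+1}.
\end{aligned}
$$
Return $\sum_i\pi_iy_i(u_{3K})$.

### 3.2 Overview of the Analysis

1. Algorithm 2 needs only polylogarithmically many probes (Lemma 4.1).
2. Each probe costs $\widetilde O(1+\Gamma/\omega)$ gradients (Lemma 4.2). A Hessian with error $\lambda$ therefore costs $\widetilde O(1+\eta L/\lambda)$ gradients.
3. Given such a Hessian, a stage costs $\widetilde O(1+R\sqrt{\lambda/E})$ gradients, provided $\lambda\ge\rho^{2/3}E^{1/3}$ (Lemma 4.4).
4. The choice (3) meets this condition and balances the two costs (Theorem 4.5).

## 4 Probabilistic Gradient Complexity

We begin with the two ingredients of reweighting.

**Lemma 4.1.** Suppose $\|M(w_0)-H\|_q\le\Delta_0$ and $\|M(w^*)-H\|_q\le\omega$, where $w_0,w^*\in\mathcal W$. Suppose also that $c_t$ is an $\omega$-probe at $w_t$ whenever $\|M(w_t)-H\|_q>4\omega$. Then Algorithm 2 stops after $O(q\log(2+\Delta_0/\omega))$ iterations, and its output satisfies $\|M(w)-H\|\le8\omega$.

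**Lemma 4.2.** Suppose $\|M_i-M_j\|\le\Gamma$ for all $i,j$, and $\|D\|_q>4\omega$. With products of precision $\omega/(4dmq)$, construction (5) gives an $\omega$-probe for the whole simplex with probability at least $1-\beta$. It uses $O(qm\log(2N/\beta))$ products.

**Theorem 4.3 (Reweighting).** Let $M_1,\dots,M_N$ be known symmetric matrices with $\|M_i-M_j\|\le\Gamma$. Let $H$ be a symmetric matrix within spectral distance $\delta$ of their convex hull, where $\Gamma,\delta>0$ are known. With probability at least $1-\beta$, Algorithm 2 finds a probability vector $w$ with
$$\|M(w)-H\|\le16\delta.$$
It uses $(1+\Gamma/\delta)\cdot\operatorname{polylog}(d,N,\Gamma/\delta,1/\beta)$ products with $H$, of the precision in Lemma 4.2 with $\omega=2\delta$.

*Proof.* Some $w^*$ in the simplex has $\|M(w^*)-H\|_q\le2\delta=\omega$, and every $w_0$ in the simplex has $\|M(w_0)-H\|_q\le2\Gamma+2\delta=\Delta_0$. The number $t_{\max}=O(q\log(2+\Gamma/\delta))$ of iterations is deterministic. Apply Lemma 4.2 in each iteration, conditionally on the past, with failure probability $\beta/t_{\max}$. A union bound and Lemma 4.1 finish the proof. ∎

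Next we bound the cost of using the reweighted matrix.

**Lemma 4.4.** Let $x\in X$ and $E,\lambda>0$ satisfy
$$f(x)-f^*\le E,\qquad\lambda\ge\rho^{2/3}E^{1/3},\qquad\|\hat H-\nabla^2f(x)\|\le\lambda.$$
Then Algorithm 3 returns $x_+\in X$ with $f(x_+)-f^*\le3E/4$. It makes $O\big((1+R\sqrt{\lambda/E})\log(2+L/\lambda)\big)$ gradient calls.

**Theorem 4.5.** Let Assumption 2.1 hold and $0\le\eta<1$. Against every adversary, Algorithm 1 returns an $\epsilon$-optimal point with probability at least $1-\beta$. It uses
$$
\widetilde O\Big(1+\Big(\frac{\eta LR^2+\rho R^3}{\epsilon}\Big)^{1/3}\Big)\ \text{gradient calls}\quad\text{and}\quad\widetilde O\Big(\frac{1+L^2/\lambda(\epsilon)^2}{1-\eta}\Big)\ \text{samples}.
$$
For fixed $L,\rho,R$ and $\eta\in(0,1)$, these counts are $\widetilde O(\epsilon^{-1/3})$ and $\widetilde O(\epsilon^{-2/3})$.

*Proof.* There are $S=O(\log(2+LR^2/\epsilon))$ stages. In each, apply Lemma 2.3 (with the least admissible $N$) and Theorem 4.3, both with failure probability $\beta/(2S)$. With probability at least $1-\beta$, every stage has $\|M(w)-\nabla^2f(x_i)\|\le16\delta\le\lambda(E_i)$.

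Since $\|\nabla^2f\|\le L$, we have $f(x_0)-f^*\le E_0$. Also $\lambda(E)\ge\rho^{2/3}E^{1/3}$ by (3). Lemma 4.4 and induction give $x_i\in X$ and $f(x_i)-f^*\le E_i$, so the output is $\epsilon$-optimal.

In a stage with $E=E_i>\epsilon$,
$$
\frac\Gamma\delta\le8+\frac{64\,\eta L}{\lambda(E)}\le8+64\Big(\frac{\Theta R^2}{E}\Big)^{1/3},\qquad\frac{R^2\lambda(E)}E=1+\Big(\frac{\Theta R^2}{E}\Big)^{2/3}.
$$
Both subroutines therefore make $\widetilde O(1+(\Theta R^2/\epsilon)^{1/3})$ gradient calls. The sample count follows from $\delta\ge\min\{\lambda(\epsilon)/16,L\}$. Summing over the stages proves the claim. ∎

**Corollary 4.6.** If $f$ is also $\mu$-strongly convex with $\mu$ known, then $\widetilde O\big(1+((\eta L+\rho R)/\mu)^{1/3}\big)$ gradient calls suffice, where $\widetilde O$ also hides logarithms of $L/\mu$.

*Proof.* A run with radius $R$ and accuracy $\mu R^2/8$ ends within $R/2$ of $x^*$. Restart $O(\log(2+\mu R^2/\epsilon))$ times, halving the radius each time and dividing $\beta$ among the runs. ∎

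## 5 Worst-Case Lower Bound

We construct instances on which the samples carry no information at all. The first lemma shows that tilting the weights of a fixed family of indefinite matrices can produce any matrix of small Frobenius norm.

**Lemma 5.1.** There is an absolute constant $C_0$ with the following property. For every $d$, there are symmetric $d\times d$ matrices $U_1,\dots,U_n$ of norm at most one such that every symmetric $A$ with $\|A\|_F\le1/(2C_0\sqrt d)$ has a representation
$$A=\frac1n\sum_jh_jU_j,\qquad|h_j|\le1,\qquad\sum_jh_j=0.$$

The second lemma limits what gradients reveal about a random quadratic.

**Lemma 5.2.** Let $W=G^\top G$ with $G\in\mathbb R^{d\times d}$ standard Gaussian, and let $\phi(u)=\frac12u^\top Wu-e_1^\top u$. Suppose a randomized algorithm outputs $\hat u$ after $k-1$ adaptive products with $W$, where $k\le d-2$. Then $\phi(\hat u)\ge-a/2$ for a random variable $a\ge0$ with $\mathbb Ea\le k/(d-k-1)$.

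**Theorem 5.3.** There is an absolute constant $c>0$ such that the following holds for all $L,R>0$, $\eta\in(0,1)$ and integers $T\ge1$. Consider any randomized algorithm that makes at most $T$ gradient calls and draws any finite number of samples. In dimension $d=200(T+1)$, there are a quadratic instance satisfying Assumption 2.1 with $\rho=0$, and an adversary, such that its output $\hat x$ obeys
$$f(\hat x)-f^*\ge c\,\frac{\eta LR^2}{T^3}$$
with probability at least $3/4$. The adversary only returns Hessians of true components.

*Proof.* Take $x_0=0$, and let $W$ and $\phi$ be as in Lemma 5.2. Define
$$
\alpha=\frac{\eta L}{18C_0d^2},\qquad s=\frac R{2000\sqrt d},\qquad f(x)=\alpha s^2\phi(x/s)=\frac\alpha2x^\top Wx-\alpha s\,e_1^\top x.
$$
Let $Z=e_1^\top W^{-1}e_1$. Call $W$ *good* if
$$\|W\|_F\le9d^{3/2},\qquad\lambda_{\min}(W)\ge10^{-4}/d,\qquad1/4\le Z\le400.$$
The first condition fails with probability at most $0.038$, because $\mathbb E\|W\|_F^2=d^2(2d+1)$. The second fails with probability at most $0.024$, because $\Pr(\|G^{-1}\|\ge t\sqrt d)\le2.35/t$ (Sankar et al., 2006). The third fails with probability at most $0.086$, because $1/Z$ has the $\chi_1^2$ distribution.

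*A good $W$ gives a valid instance.* The minimizer $x^*=sW^{-1}e_1$ satisfies $\|x^*\|^2\le s^2Z/\lambda_{\min}(W)\le R^2$. Apply Lemma 5.1 to $A=\alpha W/(\eta L)$ and set
$$f_j(x)=\frac L2x^\top U_jx-\alpha s\,e_1^\top x,\qquad p_j=\frac{1+\eta h_j}{n}.$$
Then $p$ is a probability vector, $\sum_jp_jf_j=f$, and $\|\nabla^2f_j\|\le L$.

*The samples reveal nothing.* Let the adversary return $LU_j$ with probability $(1-(1-\eta)h_j)/n$, independently each time. Every sample then equals $LU_j$ with probability
$$(1-\eta)\frac{1+\eta h_j}n+\eta\,\frac{1-(1-\eta)h_j}n=\frac1n.$$
This law does not depend on $W$. We may therefore regard the samples as part of the algorithm's random seed. Doing so defines a run for every $W$, good or not, which we truncate at $T$ gradient calls (with output zero if it never halts).

*The gradients reveal too little.* Each gradient call is simulated by one product with $W$. Lemma 5.2 with $k=T+1$ gives $\mathbb Ea\le1/198$, so $\Pr(a>1/8)\le0.041$. Hence, with probability above $3/4$, the matrix $W$ is good and
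$$f(\hat x)-f^*\ge\frac{\alpha s^2}2(Z-a)\ge\frac{\alpha s^2}{16}\ge c\,\frac{\eta LR^2}{T^3}.$$
By averaging, the same probability bound holds for some fixed good $W$. ∎

These instances are $\Omega(\eta L/T^3)$-strongly convex, and their initial gap is at most $200\alpha s^2$. Reducing the gap of a $\mu$-strongly convex instance by a large constant factor thus requires $\Omega((\eta L/\mu)^{1/3})$ gradients. This matches the dependence on $\eta L/\mu$ in Corollary 4.6.

## 6 Gradient Complexity for Convex Components

The lower bound relies on cancellation between indefinite matrices. For positive semidefinite samples, a probe can be estimated with relative accuracy, and a constant-factor preconditioner becomes cheap.

**Lemma 6.1.** Suppose every $f_j$ is convex and $0\le\eta<1$. Let $\mu=\epsilon/R^2$ and $H=\nabla^2f(y)$. Using $\widetilde O((1+L/\mu)/(1-\eta))$ samples and $\widetilde O(1)$ gradient calls, one can compute a matrix $\mu I\preceq B\preceq(L+\mu)I$ such that, with probability at least $1-\beta$,
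$$\tfrac34(H+\mu I)\preceq B\preceq\tfrac54(H+\mu I).$$

We combine this lemma with two known results.

**(a)** (Carmon et al., 2022, Theorem 1, in the form of Zhang et al., 2026, Lemma 4.1.) Let $F$ be convex and differentiable with a minimizer within $R$ of $x_0$, and let $\gamma\ge\epsilon/R^3$. Suppose that for any $y$ a subroutine returns $s$ with
$$\big\|\nabla F(y+s)+\gamma\|s\|s\big\|\le\frac\gamma{32}\|s\|^2.\tag{6}$$
Then $O((\gamma R^3/\epsilon)^{2/7})$ subroutine and gradient calls produce an $(\epsilon/2)$-optimal point of $F$.

**(b)** (Lu et al., 2018, Theorem 3.1.) Let $\psi$ be strongly convex with Bregman divergence $D_\psi$, and let $\frac12\nabla^2\psi\preceq\nabla^2\varphi\preceq\frac32\nabla^2\psi$. The iteration $s_{k+1}=\arg\min_s\nabla\varphi(s_k)^\top s+\frac32D_\psi(s,s_k)$ satisfies, for the minimizer $s^*$ of $\varphi$,
$$\varphi(s_k)-\varphi(s^*)\le\frac{D_\psi(s^*,s_0)}{2((3/2)^k-1)}.$$

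**Theorem 6.2.** Let Assumption 2.1 hold, let every $f_j$ be convex, and let $0\le\eta<1$. Against every adversary, an $\epsilon$-optimal point can be found with probability at least $1-\beta$ using
$$T=\widetilde O\big(1+(\rho R^3/\epsilon)^{2/7}\big)$$
gradient calls and $\widetilde O\big(T(1+LR^2/\epsilon)/(1-\eta)\big)$ samples.

*Proof.* Set $\mu=\epsilon/R^2$, $\gamma=2\rho+\epsilon/R^3$ and $F=f+\frac\mu2\|\cdot-x_0\|^2$. The minimizer of $F$ lies in $X$, and an $(\epsilon/2)$-optimal point of $F$ is $\epsilon$-optimal for $f$. By (a) and a union bound, it suffices to achieve (6) with one use of Lemma 6.1 and $\widetilde O(1)$ further gradients. If $\|\nabla F(y)\|\le\epsilon/R$, strong convexity shows that $y$ is already $(\epsilon/2)$-optimal, and we stop.

Otherwise, take $B$ from Lemma 6.1 and put
$$\varphi(s)=F(y+s)+\tfrac\gamma3\|s\|^3,\qquad\psi(s)=\tfrac12\|s\|_B^2+\tfrac\gamma3\|s\|^3.$$
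The Hessian of the cubic term lies between $\gamma\|s\|I$ and $2\gamma\|s\|I$, while $\|\nabla^2F(y+s)-\nabla^2F(y)\|\le\gamma\|s\|/2$. Together with $\frac45B\preceq\nabla^2F(y)\preceq\frac43B$, this verifies the hypothesis of (b).

Start from $s_0=0$, and let $r=\|s^*\|>0$ and $\Lambda=1+(L+\mu)/(\gamma r)$. Then $D_\psi(s^*,0)\le\Lambda\gamma r^3$. Uniform convexity of the cubic term gives $\varphi(s)-\varphi(s^*)\ge\frac\gamma6\|s-s^*\|^3$. After $k=O(\log(2\Lambda))$ steps we therefore have $\|s_k-s^*\|\le r/(512\Lambda)$, and
$$\|\nabla\varphi(s_k)\|\le(L+\mu+4\gamma r)\frac r{512\Lambda}\le\frac{\gamma r^2}{128}\le\frac\gamma{32}\|s_k\|^2.$$
This is (6).

It remains to bound $\Lambda$. Optimality of $s^*$ gives $\epsilon/R<\|\nabla F(y)\|\le\Lambda\gamma r^2$. If $\Lambda\ge2$, then $\Lambda\gamma r\le2(L+\mu)$, so $r>\epsilon/(2R(L+\mu))$. Hence $\Lambda\le4(1+LR^2/\epsilon)^2$ in all cases, and $k=O(\log(2+LR^2/\epsilon))$ steps suffice. ∎

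## 7 Concluding Remarks

With exact gradients and a Lipschitz Hessian, sub-sampled Newton acceleration tolerates every corruption rate below one. For convex sums of nonconvex functions, any fixed rate in $(0,1)$ moves the optimal exponent from $2/7$ to $1/3$. For convex components, corruption costs only logarithmic factors in the number of gradients.

Several questions remain. We have not determined the optimal dependence on $\rho$ when $\rho R\gg\eta L$, and we do not claim that the sample counts are optimal. Unlike the method of Chen et al. (2018), ours does not adapt to unknown constants. A practical version would also need cheaper reweighting steps and much smaller numerical constants.

## A Proofs in Section 4

**Proof of Lemma 4.1.** The uniform smoothness of Schatten norms (Ball et al., 1994) gives, for symmetric $D\neq0$ and $S$,
$$
\|D+S\|_q^2\le\|D\|_q^2+2\|D\|_q^{2-q}\operatorname{tr}(D^{q-1}S)+(q-1)\|S\|_q^2.\tag{7}
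$$
We show by induction that $\|M(w_t)-H\|_q\le\Delta_t$. Both claims then follow from the update of $\Delta_t$.

Write $D=M(w_t)-H$, $u=\|D\|_q$, $\Delta=\Delta_t>8\omega$ and $S=M(w_t'-w_t)$. Then $\|S\|_q\le4\Delta$. If $u\le\Delta/2$, we have $\|D+\tau S\|_q\le(\frac12+4\tau)\Delta\le\Delta_{t+1}$.

If $u>\Delta/2$, then $c_t$ is a probe. The point $w^*$ is feasible in Step 2, since $\|M(w^*-w_t)\|\le\omega+u\le2\Delta$. Hence $c_t^\top(w_t'-w^*)\le0$. By (4) and Hölder's inequality,
$$
\begin{aligned}
\operatorname{tr}(D^{q-1}S)&=\operatorname{tr}\big(D^{q-1}M(w_t'-w^*)\big)+\operatorname{tr}\big(D^{q-1}(M(w^*)-H)\big)-u^q\\
&\le-u^{q-1}(u-2\omega).
\end{aligned}
$$
Since $u(u-2\omega)\ge\Delta^2/8$, inequality (7) yields
$$\|D+\tau S\|_q^2\le\Delta^2\big(1-\tau/4+16q\tau^2\big)=\Delta^2(1-\tau/8)\le\Delta_{t+1}^2.\qquad∎$$

**Proof of Lemma 4.2.** *Product errors.* With products of precision $\zeta$, induction shows that the computed $D^kv$ has error at most $((\|D\|+\zeta)^k-\|D\|^k)\|v\|$. Since $\|D\|\ge2\omega$, for $0<\xi\le1$ we obtain
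$$
\zeta\le\xi\omega/q\quad\Longrightarrow\quad\text{the error is at most }\xi\|D\|^k\|v\|\ \text{ for all }k\le q.\tag{8}
$$
Here $\xi=1/(4dm)$.

*Deflation.* We claim that
$$\mathbb E\|(I-P)Y\|_F\le3\|Y\|_1/\sqrt m.\tag{9}$$
This is trivial if $m\ge d$. Otherwise let $V\in\mathbb R^{d\times m}$ hold orthonormal eigenvectors for the $m$ eigenvalues of $Y$ of largest magnitude. Put $Y_1=YVV^\top$, $Y_2=Y-Y_1$ and $\Omega_1=V^\top\Omega$. Then $\|Y_2\|_F^2\le\|Y_2\|\,\|Y\|_1\le\|Y\|_1^2/m$.

The computed sketch is $Y\Omega+\Xi$ with $\|\Xi\|_F\le\xi\|Y\|\,\|\Omega\|_F$, and $I-P$ annihilates it. Since $Y_1=Y_1\Omega\Omega_1^\dagger V^\top$ almost surely,
$$(I-P)Y=(I-P)\big(Y_2-Y_2\Omega\Omega_1^\dagger V^\top-\Xi\Omega_1^\dagger V^\top\big).$$
The matrix $\Omega_1$ is $m\times(2m+1)$ standard Gaussian, so the formula for the mean of an inverse Wishart matrix gives $\mathbb E\|\Omega_1^\dagger\|_F^2=1$. It is independent of $Y_2\Omega$, so $\mathbb E\|Y_2\Omega\Omega_1^\dagger\|_F^2=\|Y_2\|_F^2$. By the Cauchy–Schwarz inequality,
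$$\mathbb E\|(I-P)Y\|_F\le2\|Y_2\|_F+\xi\|Y\|\sqrt{d(2m+1)},$$
which implies (9).

*Estimation.* Condition on $P$. If the products in (5) are exact, the mean of (5) is $\operatorname{tr}(C_jY)$ and its variance is at most
$$\frac2m\|(I-P)C_jY(I-P)\|_F^2\le\frac{2\Gamma^2}m\|(I-P)Y\|_F^2.$$
By (8), product errors change (5) by at most $2d\xi\Gamma\|Y\|$. Hölder's inequality gives $\|Y\|_1\le d^{1/q}\|D\|_q^{q-1}\le2\|D\|_q^{q-1}$. The expected absolute error of (5) is therefore at most
$$\Big(3\sqrt2+\frac12\Big)\frac{\Gamma\|Y\|_1}m\le\frac{10\Gamma}m\|D\|_q^{q-1}\le\frac\omega8\|D\|_q^{q-1}.$$
By Markov's inequality, each repetition has error at most $\frac\omega2\|D\|_q^{q-1}$ with probability at least $3/4$. The medians satisfy this bound for all $j$ with probability at least $1-\beta$.

Finally, the entries of $w'-w''$ sum to zero, and their absolute values sum to at most two. This gives (4). Each repetition uses $O(m)$ products with $Y$. ∎

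**Proof of Lemma 4.4.** Write $H=\nabla^2f(x)$, so that
$$6H+210\lambda I\preceq B\preceq6H+222\lambda I.$$
We may increase $\rho$ until $\lambda=\rho^{2/3}E^{1/3}$, so we assume $\rho>0$.

*Step 1: $\|x-x^*\|_B^2\le Q$.* Assume $r=\|x-x^*\|>0$. Let $g(t)=f(x+t(x^*-x)/r)$ and $h=g''(0)$. We have $g'(r)=0$, $g''\ge0$, and $g''\ge h/2$ on $[0,h/(2\rho)]$. Therefore
$$E\ge g(0)-g(r)=\int_0^rt\,g''(t)\,dt\ge\frac h4\min\Big\{r,\frac h{2\rho}\Big\}^2.$$
So either $hr^2\le4E$ or $h\le(16\rho^2E)^{1/3}\le3\lambda$. As $r\le2R$,
$$\|x-x^*\|_B^2\le6(4E+3\lambda r^2)+222\lambda r^2\le Q.$$

*Step 2: $\nabla^2\Phi(z)\preceq B$ whenever $\Phi(z)\le7E$.* Let $y=\theta x+(1-\theta)y'$ with $0<\theta\le1$, and suppose $f-f^*\le E'$ at both $x$ and $y'$. For a unit vector $e$ and $t>0$, convexity gives
$$f(y\pm te)\le\theta f(x\pm te/\theta)+(1-\theta)f(y').$$
Add the two inequalities and expand to second order at $y$ and at $x$. Using $f(y)\ge f^*$, we get
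$$e^\top\nabla^2f(y)e\le\frac{e^\top He}\theta+\frac{2E'}{t^2}+\frac{2\rho t}{3\theta^2}.$$
The choice $t=(E'\theta^2/\rho)^{1/3}$ yields
$$\nabla^2f(y)\preceq\theta^{-1}H+3\theta^{-4/3}\rho^{2/3}(E')^{1/3}I.\tag{10}$$

Note that $7\cdot8^{-i}\le\pi_i\le8^{1-i}$. For $i<J$, we can write $y_i(z)=\theta x+(1-\theta)y_{i+1}(z)$ with $2^{-i-1}\le\theta\le1$. The condition $\Phi(z)\le7E$ allows $E'=8^{i+1}E$ in (10). For the last index we use $\pi_J\nabla^2f\preceq8^{1-J}LI\preceq\lambda I$. Hence
$$
\nabla^2\Phi(z)\preceq\sum_{i\ge1}8^{1-i}\Big(2^{i+1}H+3\cdot2^{7(i+1)/3}\lambda I\Big)+\lambda I\preceq6H+210\lambda I\preceq B.
$$

*Step 3: if $\Phi(u)\le3E/2$, then $\Phi\le7E$ on the $B$-ball of radius $2\sqrt E$ around $u$.* Fix $s$ with $\|s\|_B\le2\sqrt E$. Let $t$ be the largest number in $[0,1]$ for which both $\Phi(u\pm ts)\le7E$. By convexity, Step 2 applies on the segment between these two points, so
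$$\Phi(u+ts)+\Phi(u-ts)\le2\Phi(u)+t^2\|s\|_B^2\le(3+4t^2)E.$$
Both terms on the left are nonnegative. If $t<1$, both are below $7E$, which contradicts maximality.

Consequently, if $\|v-u\|_B\le\sqrt E$ and $\|s\|_B=\sqrt E$, then $\nabla\Phi(v)^\top s\le\Phi(v+s)\le7E$. That is,
$$\|\nabla\Phi(v)\|_{B^{-1}}\le7\sqrt E.\tag{11}$$

*Step 4: acceleration.* Let $A_k=(K+k)a$. Then $A_0E=Q$, $\tau_k=a/A_{k+1}$ and $a/K\le1/25$. By convexity, $\Phi(x^*)\le\sum_i\pi_i2^{-i}E\le E/2$. We prove that for $0\le k\le3K$,
$$
A_k\Phi(u_k)+\tfrac12\|z_k-x^*\|_B^2\le\tfrac12A_kE+Q.\tag{12}
$$
For $k=0$, this follows from $\Phi(x)\le E$ and Step 1.

Suppose (12) holds up to some $k<3K$. Then $\Phi(u_k)\le3E/2$, and $\|z_l-x^*\|_B^2\le6Q$ for all $l\le k$. Since $u_k$ is a convex combination of $z_0,\dots,z_k$,
$$\|v_k-u_k\|_B\le\frac{2\sqrt{6Q}}K\le\sqrt E.$$
Write $g_k=\nabla\Phi(v_k)$. By (11) and nonexpansiveness of the projection,
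$$\|u_{k+1}-v_k\|_B=\tau_k\|z_{k+1}-z_k\|_B\le\frac aK\|g_k\|_{B^{-1}}\le\sqrt E.$$
Steps 2 and 3 now give $\nabla^2\Phi\preceq B$ on the segment $[v_k,u_{k+1}]$. Using this, convexity, $A_{k+1}\tau_k^2\le1$, and then the optimality of $z_{k+1}$ with $x^*\in X$,
$$
\begin{aligned}
A_{k+1}\Phi(u_{k+1})&\le A_k\Phi(u_k)+a\Phi(x^*)+a\,g_k^\top(z_{k+1}-x^*)+\tfrac12\|z_{k+1}-z_k\|_B^2\\
&\le A_k\Phi(u_k)+\tfrac12aE+\tfrac12\|z_k-x^*\|_B^2-\tfrac12\|z_{k+1}-x^*\|_B^2.
\end{aligned}
$$
This proves (12) for $k+1$.

At $k=3K$ we have $A_k=4Q/E$, so $\Phi(u_{3K})\le3E/4$. The output lies in $X$, and Jensen's inequality bounds its gap by $\Phi(u_{3K})$. The number of gradient calls is $3KJ$. ∎

## B Proofs in Section 5

**Proof of Lemma 5.1.** Let $S$ be a symmetric matrix with independent uniform signs on and above the diagonal. Since $\mathbb E\|S\|=O(\sqrt d)$, there is an absolute $C_0$ with $\Pr(\|S\|>C_0\sqrt d)\le1/25$. Let $U_1,\dots,U_n$ list the matrices $S/(C_0\sqrt d)$ of norm at most one.

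For symmetric $Z$, the quantity $\operatorname{tr}(SZ)$ is a Rademacher sum with variance $v^2\ge\|Z\|_F^2$. Khintchine's inequality gives $\mathbb E|\operatorname{tr}(SZ)|\ge v/\sqrt2$. By Cauchy–Schwarz, the excluded matrices contribute at most $v/5$ to this expectation. Hence
$$\frac1n\sum_j|\operatorname{tr}(U_jZ)|\ge\frac{\|Z\|_F}{2C_0\sqrt d}.$$
The left side is the support function of the compact convex set $\{\frac1n\sum_jh_jU_j:|h_j|\le1\}$. This set therefore contains the stated Frobenius ball.

The list is closed under negation. Replacing $h$ by its odd part under $U\mapsto-U$ preserves the representation and makes $\sum_jh_j=0$. ∎

**Proof of Lemma 5.2.** Fix the algorithm's random seed and append $\hat u$ as a last query. After orthogonalizing and padding, the queries $v_1,\dots,v_k$ are orthonormal, each is determined by the earlier answers, and their span contains $\hat u$.

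Let $V_i=\operatorname{span}(v_1,\dots,v_i)$. For $y\in V_i^\perp$, write
$$\min_{v\in V_i}\phi(v+y)=\tfrac12y^\top S_iy-r_i^\top y-\tfrac12a_i,$$
where $S_i$ is the Schur complement of $W$ on $V_i^\perp$. Initially $S_0=W$, $r_0=e_1$ and $a_0=0$. The first $i$ answers determine $r_i$, $a_i$ and $W-S_i$, where $S_i$ is extended by zero on $V_i$. Given these answers, observing $Wv_{i+1}$ is thus equivalent to observing $S_iv_{i+1}$.

We claim that, given the first $i$ answers, $S_i$ is a Wishart matrix of size $\nu=d-i$ with $\nu$ degrees of freedom. This holds for $i=0$. If it holds for $i$, choose an orthonormal basis of $V_i^\perp$ that is determined by those answers and begins with $v_{i+1}$. Rotational invariance and the Bartlett decomposition give
$$S_i=\begin{pmatrix}\chi^2&\chi z^\top\\ \chi z&zz^\top+S_{i+1}\end{pmatrix}.$$
Here $\chi^2$ is chi-squared with $\nu$ degrees of freedom, $z\sim\mathcal N(0,I_{\nu-1})$, and $S_{i+1}$ is Wishart of size $\nu-1$ with $\nu-1$ degrees of freedom, all independent. The next answer reveals only $\chi$ and $z$, which proves the claim.

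Write $r_i=(r',r'')$ in this basis, with $r'$ a scalar. Minimizing over the first coordinate gives
$$a_{i+1}=a_i+\frac{(r')^2}{\chi^2},\qquad r_{i+1}=r''-\frac{r'}\chi z.$$
Since $\mathbb E\chi^{-2}=1/(\nu-2)$, both $a_i$ and $\|r_i\|^2$ increase in conditional expectation by exactly $(r')^2/(\nu-2)$. Thus $\mathbb E\|r_i\|^2=1+\mathbb Ea_i$. As $(r')^2\le\|r_i\|^2$,
$$1+\mathbb Ea_{i+1}\le(1+\mathbb Ea_i)\,\frac{d-i-1}{d-i-2}.$$
The product telescopes to $1+\mathbb Ea_k\le(d-1)/(d-k-1)$. Finally, $\hat u\in V_k$ implies $\phi(\hat u)\ge-a_k/2$. ∎

## C Proofs in Section 6

**Proof of Lemma 6.1.** *Step 1: a cheaper probe.* Suppose that $M_j\succeq0$ for all $j$, that $M(w)\preceq4I$ on $\mathcal W$, and that $\|D\|_q>4\omega$ with $\omega\le1$. Estimate $\operatorname{tr}(D^{q-1}M_j)$ by averaging
$$(D^{q/2-1}g)^\top M_j\,(D^{q/2}g)$$
over $m'$ independent uniform sign vectors $g$.

Put $a_j=\operatorname{tr}(M_jD^{q-2})$ and $b_j=\operatorname{tr}(M_jD^q)$. With exact products, each term is unbiased and has variance at most $2\|D^{q/2-1}M_jD^{q/2}\|_F^2\le2a_jb_j$. By (8), product errors change it by at most $3\xi d\|D\|^{q-1}\operatorname{tr}M_j$. Apply Chebyshev's inequality and take medians over $O(\log(2N/\beta'))$ repetitions. With probability at least $1-\beta'$, the absolute errors satisfy
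$$\mathrm{err}_j\le\sqrt{8a_jb_j/m'}+3\xi d\|D\|^{q-1}\operatorname{tr}M_j\quad\text{for all }j.$$
For $w\in\mathcal W$, the Cauchy–Schwarz and Hölder inequalities give
$$\sum_jw_j\sqrt{a_jb_j}\le4\sqrt{\operatorname{tr}D^{q-2}\operatorname{tr}D^q}\le8\|D\|_q^{q-1}.$$
Therefore
$$\sum_jw_j\,\mathrm{err}_j\le\big(8\sqrt{8/m'}+12\xi d^2\big)\|D\|_q^{q-1}.$$
For $m'=\lceil8192/\omega^2\rceil$ and $\xi=\omega/(48d^2)$, the right side is at most $\frac\omega2\|D\|_q^{q-1}$, and (4) follows. When $\omega$ is constant, this probe costs $O(q\log(2N/\beta'))$ products.

*Step 2: sampling.* Draw a batch at $y$, and replace by zero every matrix that does not lie between $0$ and $LI$. Call the results $M_j$, and let $w^*$ be uniform on the clean indices. For a clean sample, the centered matrix
$$(H+\mu I)^{-1/2}(M_j-H)(H+\mu I)^{-1/2}$$
has norm at most $L/\mu$ and second moment at most $(L/\mu)I$. By the Chernoff and matrix Bernstein inequalities (Tropp, 2012), the stated batch size ensures, with probability at least $1-\beta/2$,
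$$\pm(M(w^*)-H)\preceq\tfrac1{200}(H+\mu I).\tag{13}$$

*Step 3: homotopy.* For $\lambda=2^k\mu$, with $k$ decreasing to zero, we maintain weights $w$ satisfying
$$\pm(M(w)-H)\preceq\tfrac14(H+\lambda I).\tag{14}$$
Any weights will do when $\lambda\ge4L$. Suppose (14) holds at level $2\lambda$, where $\lambda\ge\mu$. Then $\pm(M(w)-H)\preceq\frac12(H+\lambda I)$, and $B_\lambda=M(w)+\lambda I$ satisfies
$$\tfrac12(H+\lambda I)\preceq B_\lambda\preceq\tfrac32(H+\lambda I).$$
Let a tilde denote multiplication by $B_\lambda^{-1/2}$ on both sides. A product with $H$ of precision $\lambda\zeta$ provides a product with $\tilde H$ of precision $\zeta$. Let $\mathcal W$ consist of the probability vectors $w'$ with $\tilde M(w')\preceq4I$. By (13), both $w$ and $w^*$ belong to $\mathcal W$, and
$$\|\tilde M(w)-\tilde H\|_q\le2,\qquad\|\tilde M(w^*)-\tilde H\|_q\le\tfrac1{50}.$$

Run Algorithm 2 from $w$ with $\Delta_0=2$, $\omega=1/50$ and the probe of Step 1. By Lemma 4.1, its output $w_+$ obeys
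$$\pm(M(w_+)-H)\preceq\tfrac8{50}B_\lambda\preceq\tfrac14(H+\lambda I),$$
which is (14) at level $\lambda$.

There are $O(\log(2+L/\mu))$ levels, each with $O(q)$ probes. Choose $\beta'$ so that all probes succeed with probability at least $1-\beta/2$. At level $\lambda=\mu$, return $B=M(w)+\mu I$. ∎
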